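# Scattering neural operators of fixed depth and optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider neural operator approximations of the map that sends a bounded refractive index to its far-field pattern in dimension $d=2,3$. For weak scatterers, Furuya and Wang obtained accuracy $\epsilon$ with bounded width and depth $O(\log\epsilon^{-1})$. We remove both the smallness assumption and the growth of the depth. For every wavenumber, contrast bound and accuracy, 48 hidden layers of width 40 suffice, under a weaker condition on the rank. We also determine the parametric complexity up to a constant factor: of the order of $\epsilon^{-d/2}$ nonzero parameters are necessary for any bases and activation function, and this number is attained at fixed depth and width.

## 1 Introduction

Iterative and Bayesian methods for inverse scattering evaluate the forward map many times, which makes a surrogate desirable. Neural operators [12] provide such surrogates by alternating pointwise nonlinearities with integral operators of finite rank. For general operators, their size may have to grow exponentially in a power of $\epsilon^{-1}$ [16]. We ask how the depth, the width and the rank must grow for the scattering problem. The answer is that only the rank has to grow.

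### 1.1 Related works

The closest result is Theorem 4.1 of Furuya and Wang [10]. Let $k$ be the wavenumber, $Q$ the bound on the contrast, and $\Phi$ the fundamental solution. Assuming $k^2Q\|\Phi\|_{L^2(D\times D)}<1$, they emulate the Born iteration by a ReQU neural operator of bounded width and depth $O(\log\epsilon^{-1})$, following the method of [9]. Their rank is chosen to approximate $\Phi$ in $L^2(D\times D)$. The Sobolev regularity of this kernel leads to ranks of order $\epsilon^{-d/t}$ with $t<2-d/2$, that is, slightly above $\epsilon^{-2}$ for $d=2$ and $\epsilon^{-6}$ for $d=3$; see [13, 23], which attribute the regularity argument to [10].

Logarithmic depth was obtained for the Dirichlet-to-Neumann map in [13], again under a contraction hypothesis. Neural operators based on the inverse Born series are studied in [23]. Emulating an iterative solver generally gives polylogarithmic depth [22, 24]. Repeated squaring inverts well-conditioned matrices in depth $O(\log\log\epsilon^{-1})$, but with growing width [18]; see also [14]. The universality theorem of [15] also lets the width grow.

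Our proofs use several known ideas:

- two-grid iteration for integral equations [2, 4] (see [21] for iterative refinement in operator learning);
- Barron's sampling argument [3, 11], and Barron norm estimates for solutions of PDEs [6] and for solution operators [5];
- multiwavelets [1] and their matrix compression [8];
- the adversary method of information-based complexity [25].

### 1.2 Our results and contributions

Theorem 4.1 improves [10, Theorem 4.1] in three ways. It holds for all $k$ and $Q$. Its depth and width are absolute constants. It requires the integral operators to be resolved only in operator norm. As in [10], the orthonormal bases are not prescribed.

Theorem 4.2 shows that, in an explicit basis, rank and total size $O(\epsilon^{-d/2})$ suffice at fixed depth and width. It also shows that no neural operator of this form has smaller order of size. In particular, the total number of parameters cannot be polylogarithmic in $\epsilon^{-1}$, even for weak scatterers.

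The main new step is to approximate a coarse scattering solver by a network with two hidden layers, and to place the neurons of this network at different points of $D$. The numbers 48 and 40 are not optimized. The error constants depend on $k$ and $Q$, and we do not estimate this dependence.

Section 2 contains the scattering estimates and Section 3 the architecture. The main theorems are stated and proved in Section 4. Section 5 treats all incident directions at once.

## 2 Scattering problem

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded domain with smooth boundary. Let $k,Q>0$ be arbitrary, and let $u^{\rm inc}\ne0$ solve $(\Delta+k^2)u^{\rm inc}=0$ in $\mathbb R^d$. For an open set $U$, put
$$\mathcal Q(U):=\{q\in L^\infty(U;\mathbb C):\ |q|\le Q,\ \operatorname{Im}q\ge0\ \text{a.e.}\}.$$
The class $\mathcal Q(D)$ contains the contrasts considered in [10].

Fix an open cube $\Omega\supset\overline D$. Functions on $D$ are extended by zero. We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_\infty$ for supremum norms, and use the same symbols for the induced operator norms. The constants $C,c>0$, and the thresholds implied by the word "small", depend only on $d,k,Q,D,u^{\rm inc}$.

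Let $\Phi(x)=\frac{\mathbf i}{4}H_0^{(1)}(k|x|)$ for $d=2$ and $\Phi(x)=e^{\mathbf ik|x|}/(4\pi|x|)$ for $d=3$. Define $T:L^2(\Omega)\to L^2(\Omega)$ and $E:L^2(D)\to L^2(\mathbb S^{d-1})$ by
$$Tf(x):=k^2\int_\Omega\Phi(x-y)f(y)\,dy,\qquad Ef(\hat x):=c_d\int_De^{-\mathbf ik\hat x\cdot y}f(y)\,dy,$$
where $c_2=e^{\mathbf i\pi/4}\sqrt{k^3/(8\pi)}$ and $c_3=k^2/(4\pi)$. Write $T_Df:=(Tf)|_D$ for $f\in L^2(D)$. The operator $T$ has a symmetric kernel, is bounded from $L^2(\Omega)$ to $H^2(\Omega)$ [7, Chapter 8], and satisfies
$$T(\Delta+k^2)f=-k^2f,\qquad f\in C_c^\infty(\Omega).\tag{1}$$

### 2.1 The scattered solution and the far-field pattern

For $q\in\mathcal Q(D)$, the total field solves the Lippmann–Schwinger equation $u_q=u^{\rm inc}+T(qu_q)$. In terms of $w_q:=qu_q$, the far-field pattern $F^+(q)$ is given by
$$(I-qT)w_q=qu^{\rm inc},\qquad F^+(q)=Ew_q.\tag{2}$$

**Proposition 2.1.** *For all $q\in\mathcal Q(\Omega)$,*
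$$\|(I-Tq)^{-1}\|+\|(I-qT)^{-1}\|\le C.$$
*The map $F^+:\mathcal Q(D)\to L^2(\mathbb S^{d-1})$ is bounded, and it takes weak-∗ convergent sequences to norm convergent ones.*

*Proof.* If $v=T(qv)$, then $v$ extends to a radiating solution of $\Delta v+k^2(1+q)v=0$. On a large ball $B$, Green's formula gives
$$\operatorname{Im}\int_{\partial B}v\,\partial_\nu\bar v=k^2\int_B\operatorname{Im}q\,|v|^2\ge0.$$
Rellich's lemma and unique continuation imply $v=0$, as in [7, Theorem 8.7]. Since $T$ is compact, $I-Tq$ is invertible.

Suppose the inverses are not uniformly bounded. Then there are $q_n\in\mathcal Q(\Omega)$ and unit vectors $v_n$ with $(I-Tq_n)v_n\to0$. Along a subsequence, $q_n\to q\in\mathcal Q(\Omega)$ weak-∗ and, by compactness of $T$, $v_n\to v$ in $L^2$. Then $q_nv_n\rightharpoonup qv$, so $v=T(qv)$ with $\|v\|=1$, a contradiction.

The remaining claims follow from (2), the compactness of $T$ and $E$, and the identities
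$$(I-qT)^{-1}=I+q(I-Tq)^{-1}T,\qquad u_{q_n}-u_q=(I-Tq_n)^{-1}T((q_n-q)u_q).\qquad\square$$

### 2.2 A coarse problem

A *mesh size* $h$ is the side length of a dyadic subdivision of $\Omega$. Let $X_h$ be the space of complex functions that are constant on each of its cubes. Let $S_h$ be the averaging projection onto $X_h$, and put $T_h:=S_hTS_h$. Poincaré's inequality, the symmetry of the kernel, and the embedding $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ give
$$\|T-T_h\|\le Ch,\qquad\|T_hf\|_\infty\le C_0\|f\|,\qquad\|(I-S_h)T\|_\infty\le Ch^{1/2}.\tag{3}$$

**Corollary 2.1.** *For small $h$, $p\in\mathcal Q(\Omega)\cap X_h$ and $g\in X_h$, the function $Z(p,g):=(I-T_hp)^{-1}g$ belongs to $X_h$, and $\|Z(p,g)\|_\infty\le C\|g\|_\infty$. If $q\in\mathcal Q(D)$, $\|r\|\le1$ and $z=Z(S_hq,T_hr)$, then*
$$\|T(r+qz)-z\|\le Ch.\tag{4}$$

*Proof.* By Proposition 2.1 and (3), $\|(I-T_hp)^{-1}\|\le C$ for small $h$. The first claim then follows from $Z=g+T_h(pZ)$. Next, $S_hq\in\mathcal Q(\Omega)$ and $S_h(qz)=(S_hq)z$. Hence $z=T_h(r+qz)$, and (3) gives (4). $\square$

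## 3 Neural operators for the scattering problem

### 3.1 Motivation

By (4), the function $v=r+qz$ solves $(I-qT)v=r$ up to a residual of size $O(h)$. Repeating the correction $J$ times leaves a residual $O(h^J)$. If $h$ is a small power of $\epsilon$, then $J$ does not depend on $\epsilon$. We will show that one correction fits into four layers of fixed width.

### 3.2 Definition of neural operators

Let $\varphi=\{\varphi_n\}_{n\ge1}$ and $\psi=\{\psi_n\}_{n\ge1}$ be orthonormal bases of $L^2(D;\mathbb R)$ and $L^2(\mathbb S^{d-1};\mathbb R)$, with each $\varphi_n\in L^\infty(D)$. Let $P_N$ and $\Pi_N$ be the orthogonal projections onto the spans of their first $N$ elements. We identify $\mathbb C$ with $\mathbb R^2$.

**Definition 3.1** (cf. [10, Definition 3.1]). *Let $\sigma:\mathbb R\to\mathbb R$ be Borel and locally bounded. A neural operator $G$ of depth $L$, widths $d_1,\dots,d_L$ and rank $N$ is given by $\hat u^{(0)}=q$, $d_0=2$, and*
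$$\hat u^{(\ell+1)}=\sigma\Big(W^{(\ell)}\hat u^{(\ell)}+\sum_{m,n\le N}C^{(\ell)}_{n,m}\langle\varphi_m,\hat u^{(\ell)}\rangle\varphi_n+c_0^{(\ell)}+\sum_{n\le N}c^{(\ell)}_n\varphi_n\Big),\quad0\le\ell<L,\tag{5}$$
$$G(q)=\sum_{m,n\le N}C^{(L)}_{n,m}\langle\varphi_m,\hat u^{(L)}\rangle\psi_n+\sum_{n\le N}c^{(L)}_n\psi_n.$$
*Here $W^{(\ell)},C^{(\ell)}_{n,m}\in\mathbb R^{d_{\ell+1}\times d_\ell}$, $c_n^{(\ell)}\in\mathbb R^{d_{\ell+1}}$ and $d_{L+1}=2$. The activation and the inner products act componentwise. The entries of these matrices and vectors are the parameters of $G$, and $\operatorname{size}(G)$ is the number of nonzero ones.*

We have made two conventions explicit. Boundedness of each $\varphi_n$, with no uniformity in $n$, ensures that quadratic activations produce $L^2$ functions. The constant biases $c_0^{(\ell)}$ are needed for the ReQU representation of the identity, which the proof in [10] also uses. They are redundant when $\varphi_1$ is constant.

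## 4 Quantitative approximation theorem

### 4.1 ReQU activation function

Write $t_+=\max\{t,0\}$. The ReQU activation is $\sigma(t)=t_+^2$. We have $t^2=\sigma(t)+\sigma(-t)$ and $4st=(s+t)^2-(s-t)^2$. So four neurons represent a real product exactly and, taking $s=1$, also the identity [19]. Two neurons represent
$$\sigma_h(t):=\frac{\sigma(t+h)-\sigma(t-h)}{4h}=\frac1{2h}\int_{t-h}^{t+h}s_+\,ds,$$
which is $1$-Lipschitz and satisfies $|\sigma_h(t)-t_+|\le h$.

### 4.2 Main results

Put
$$\operatorname{err}(G):=\sup_{q\in\mathcal Q(D)}\|F^+(q)-G(q)\|_{L^2(\mathbb S^{d-1})},$$
$$\eta_N:=\|T_D-P_NT_DP_N\|+\|E-\Pi_NEP_N\|+\|(I-P_N)u^{\rm inc}\|_{L^2(D)}.$$

**Theorem 4.1.** *Let $k,Q>0$ and the bases $\varphi,\psi$ be arbitrary. For every $\epsilon\in(0,1)$ and every $N$ with $\eta_N\le\epsilon$, there is a ReQU neural operator $G$ of rank $N$ such that*
$$\operatorname{err}(G)\le C\epsilon,\qquad L\le48,\qquad d_\ell\le40.$$
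*All its parameters are bounded by $C\epsilon^{-1/2}$. The constant $C$ does not depend on the bases.*

The operator norm of an integral operator is at most the $L^2$ norm of its kernel. Hence $\eta_N\to0$, and the rank chosen in [10, Theorem 4.1] satisfies $\eta_N\le C\epsilon$.

**Theorem 4.2.** *Let $k,Q>0$ be arbitrary.*

*(a) Let $\varphi$ be the piecewise polynomial basis of Section 4.4, and let $\psi$ be the real spherical harmonics, ordered by degree. For every $\epsilon\in(0,1)$ there is a ReQU neural operator with*
$$\operatorname{err}(G)\le\epsilon,\qquad L\le96,\qquad d_\ell\le40,\qquad N+\operatorname{size}(G)\le C\epsilon^{-d/2}.$$

*(b) For any bases and any activation, every neural operator with $\operatorname{err}(G)\le\epsilon$, where $\epsilon$ is small, satisfies*
$$\operatorname{size}(G)\ge c\epsilon^{-d/2}\qquad\text{and}\qquad N\sum_{\ell=0}^Ld_\ell\ge c\epsilon^{-d/2}.$$

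The proof of (b) uses only real contrasts with $|q|\le1/2$ and compact support in $D$. It therefore applies to the class in [10] as well.

### 4.3 Proof of Theorem 4.1

**Step 1.** We first approximate the coarse solution map $Z$ by an ordinary network with two hidden layers.

Let $\mathfrak A_\nu$ be the space of functions $f(\xi)=\sum_{\omega\in\mathbb Z^\nu}\hat f(\omega)e^{\mathbf i\omega\cdot\xi}$ on $\mathbb R^\nu$ with
$$\|f\|_{\mathfrak A}:=\sum_\omega(1+|\omega|_1)^2|\hat f(\omega)|<\infty.$$
It is complete and contains all smooth $2\pi$-periodic functions. The weight is even and submultiplicative, so $\|\operatorname{Re}f\|_{\mathfrak A}\le\|f\|_{\mathfrak A}$ and $\|fg\|_{\mathfrak A}\le\|f\|_{\mathfrak A}\|g\|_{\mathfrak A}$. The next lemma is a version of the results in [3, 11].

**Lemma 4.1.** *For real $f\in\mathfrak A_\nu$ and $M\in\mathbb N$, there is $f_M(\xi)=\sum_{i=1}^Mc_i(a_i\cdot\xi+b_i)_+$ with $|a_i|_1\le1$, $|b_i|\le1$, $\sum_i|c_i|\le2\|f\|_{\mathfrak A}$ and*
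$$\sup_{[-1,1]^\nu}|f-f_M|\le16\|f\|_{\mathfrak A}\sqrt{\nu/M}.$$

*Proof.* Write $f=\sum_\omega|\hat f(\omega)|\cos(\omega\cdot\xi+\vartheta_\omega)$. Each cosine equals $\gamma(a\cdot\xi)$, where $|a|_1\le1$ and $\gamma(t)=\cos(|\omega|_1t+\vartheta_\omega)$. For $|t|\le1$,
$$\gamma(t)=\gamma(-1)\,(1)_++\gamma'(-1)(t+1)_++\int_{-1}^1\gamma''(s)(t-s)_+\,ds.$$
Thus $f(\xi)=\int(a\cdot\xi+b)_+\,d\mu(a,b)$ on $[-1,1]^\nu$, for a signed measure $\mu$ on $\{|a|_1\le1,\ |b|\le1\}$ of total variation $\|\mu\|\le2\|f\|_{\mathfrak A}$.

We may assume $\mu\neq0$. Draw $(a_i,b_i)$ independently from $|\mu|/\|\mu\|$, and let $c_i=\pm\|\mu\|/M$ according to the sign of $\mu$. Symmetrization and the contraction principle [17, Lemma 6.3 and Theorem 4.12] each cost a factor 2. With independent random signs $\varsigma_i$, they give
$$\mathbb E\sup|f-f_M|\le\frac{4\|\mu\|}M\,\mathbb E\Big(\Big|\sum_i\varsigma_ia_i\Big|_1+\Big|\sum_i\varsigma_ib_i\Big|\Big)\le4\|\mu\|\frac{\sqrt\nu+1}{\sqrt M}.$$
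Some realization satisfies this bound. $\square$

Identify $X_h$ with $\mathbb C^n=\mathbb R^{2n}$ through the values on the cubes, so that $n\le Ch^{-d}$.

**Lemma 4.2.** *For small $h$ there is a network*
$$\mathcal N(p,g)=A_3\big(A_2\big(A_1(p,g)+b_1\big)_++b_2\big)_+$$
*whose two hidden layers have $M\le Ch^{-2d-2}$ neurons each, with $\|A_j\|_\infty,\|b_j\|_\infty\le C$, such that*
$$\|\mathcal N(p,g)-Z(p,g)\|_\infty\le Ch$$
*for all $p\in\mathcal Q(\Omega)\cap X_h$ and all $g\in X_h$ with $\|g\|_\infty\le C_0$.*

*Proof.* Call these pairs $(p,g)$ admissible. Put $B=\max\{Q,C_0\}$ and $\xi=(p,g)/B\in[-1,1]^{4n}$. Fix a smooth real $2\pi$-periodic function $\lambda$ with $\lambda(t)=t$ on $[-1,1]$, and let $\kappa=\|\lambda\|_{\mathfrak A}\geq1$. Replacing each $\xi_j$ by $\lambda(\xi_j)$, we regard the entries of $p$ and $g$ as elements of $\mathfrak A_{4n}$ of norm at most $2\kappa B$.

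By (3), we can fix a mesh size $h_0$ with $\|(I-S_{h_0})T\|_\infty\le1/(4\kappa B)$. The dimension $n_0$ of $X_{h_0}$ does not depend on $h$. For $h\le h_0$, we have on $X_h$
$$T_h=T'+UV,\qquad T':=S_h(I-S_{h_0})T,\qquad V:=S_{h_0}T,$$
where $U:X_{h_0}\to X_h$ is the inclusion. The absolute row sums of $T'$ are at most $1/(4\kappa B)$, and those of $U$ and $V$ are at most $C$. Hence $T'p$ has norm at most $1/2$ on $(\mathfrak A_{4n})^n$ with the maximum norm. Put
$$R:=(I-T'p)^{-1}=\sum_{j\ge0}(T'p)^j,\qquad H:=I-VpRU.$$
All entries of $Rg$, $RU$, $H$ and $VpRg$ then have $\mathfrak A$-norm at most a constant $B'$ independent of $h$.

For admissible $(p,g)$, we have $I-T_hp=R^{-1}-UVp$. Direct multiplication gives the Woodbury identities
$$H^{-1}=I+Vp(I-T_hp)^{-1}U,\qquad Z(p,g)=Rg+RU\,H^{-1}VpRg.\tag{6}$$
In particular $\|H^{-1}\|_\infty\le C$, by Corollary 2.1.

For $1\le i\le n$, define
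$$\zeta_i:=\frac1{2B'}\big((Rg)_i,\ (RU)_{i,\cdot},\ H,\ VpRg\big)\in\mathbb R^{\nu_0},\qquad\nu_0=2(n_0+1)^2.$$
By (6), $Z(p,g)_i=\Theta(\zeta_i)$ for a rational function $\Theta$ that is smooth where $\det H\ne0$. For admissible inputs, $\zeta_i$ lies in the compact subset of $[-\frac12,\frac12]^{\nu_0}$ on which $\|H^{-1}\|_\infty\le C$. Neither this set nor $\Theta$ depends on $h$ or $i$. After multiplying by a cutoff and periodizing, we may assume that $\Theta$ is a fixed smooth periodic function. It is then Lipschitz and belongs to $\mathfrak A_{\nu_0}$.

Apply Lemma 4.1, with $\lceil nh^{-2}\rceil$ neurons, to each component of each $\zeta_i$. This gives a first hidden layer of at most $Cn^2h^{-2}$ neurons, with errors at most $Ch$. For small $h$, the approximations of the $\zeta_i$ lie in $[-1,1]^{\nu_0}$.

Next, for each $i$, apply Lemma 4.1 with $\lceil h^{-2}\rceil$ neurons to $\operatorname{Re}\Theta$ and $\operatorname{Im}\Theta$. This gives a second hidden layer of at most $Cnh^{-2}$ neurons. Since $\Theta$ is Lipschitz, the total error is at most $Ch$. The coefficient bounds in Lemma 4.1 bound the biases and the absolute row sums of $A_1,A_2,A_3$. Adding zero neurons makes the two layers equal in size. $\square$

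**Step 2.** We now show that one channel of a neural operator can simulate a whole hidden layer of $\mathcal N$. By (1), any basis that resolves $T_D$ also resolves smooth bumps, and we use one bump for each neuron.

**Lemma 4.3.** *Let $h$ be small, let $M$ be as in Lemma 4.2, and suppose that $P=P_{N'}$ satisfies*
$$\|(I-P)T_D\|\le h^{12}.\tag{7}$$

*(i) For $f\in L^2(D)$ and $z\in X_h$,*
$$\|S_h(I-P)f\|_\infty\le Ch\|f\|,\qquad\|(I-P)(z|_D)\|\le Ch\|z\|.$$

*(ii) There are linear maps $\mathcal E=P\mathcal E:\mathbb R^M\to L^2(D;\mathbb R)$ and $\mathcal D=\mathcal DP:L^2(D;\mathbb R)\to\mathbb R^M$ with $\|\mathcal Ea\|\le C\|a\|_\infty$, $\|\mathcal Df\|_\infty\le Ch^{-4}\|f\|$ and*
$$\|\mathcal D\sigma_h(\mathcal Ea)-a_+\|_\infty\le Ch(1+\|a\|_\infty).$$

*Proof.* By (1) and (7),
$$\|(I-P)f\|\le k^{-2}h^{12}\|(\Delta+k^2)f\|,\qquad f\in C_c^\infty(D).\tag{8}$$

(i) Let $K$ be an open cube of the mesh, let $\chi=1_{D\cap K}$, and put $s=h^6$. Since $\partial D$ is smooth, the points of $D\cap K$ within distance $3s$ of $\partial(D\cap K)$ form a set of measure at most $Ch^{d-1}s$. Mollification gives $\chi_s\in C_c^\infty(D\cap K)$ that equals $\chi$ outside this set, with $0\le\chi_s\le1$ and $|\Delta\chi_s|\le Cs^{-2}$. By (8),
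$$\|(I-P)\chi\|\le C(h^{d-1}s)^{1/2}(1+h^{12}s^{-2})\le Ch^{(d+5)/2}\le Ch^{d+1}.$$
The value of $S_h(I-P)f$ on $K$ is $h^{-d}\int_Df\,(I-P)\chi$. This proves the first estimate. It also shows that $S_h(I-P):L^2(D)\to L^2(\Omega)$ has norm at most $Ch$, and taking adjoints gives the second.

(ii) Choose $M$ disjoint open cubes in $D$ with a common side $s$, where $ch^{2+2/d}\le s\le1$. Then $s^{-2}\le Ch^{-6}$ and $s^{-d/2}\le Ch^{-4}$.

By scaling two fixed bumps, choose smooth functions $\alpha_i$ and $\mu_i$ with compact support in the $i$-th cube, such that $0\le\alpha_i\le1$, $\int\mu_i=1$, and $\alpha_i=1$ on $\operatorname{supp}\mu_i$. Define
$$a^\sharp:=\sum_ia_i\alpha_i,\qquad\mathcal Ea:=Pa^\sharp,\qquad(\mathcal Df)_i:=\langle f,P\mu_i\rangle.$$
Scaling and (8) give
$$\|\mu_i\|\le Ch^{-4},\qquad\|(I-P)\mu_i\|\le Ch^2,\qquad\|(I-P)a^\sharp\|\le Ch^6\|a\|_\infty.$$
Since $\langle\sigma_h(a^\sharp),\mu_i\rangle=\sigma_h(a_i)$ and $\sigma_h$ is $1$-Lipschitz,
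$$\big|(\mathcal D\sigma_h(\mathcal Ea))_i-\sigma_h(a_i)\big|\le\|(I-P)a^\sharp\|\,\|P\mu_i\|+\|\sigma_h(a^\sharp)\|\,\|(I-P)\mu_i\|\le Ch^2(1+\|a\|_\infty).$$
Finally, $|\sigma_h(a_i)-(a_i)_+|\le h$. $\square$

**Step 3.** Assume (7). For $q\in\mathcal Q(D)$ and $r\in L^2(D)$, we define one correction step by
$$\begin{aligned}f_1&:=\sigma_h\big(\mathcal E(A_1(S_hPq,T_hPr)+b_1)\big),&\qquad f_2&:=\sigma_h\big(\mathcal E(A_2\mathcal Df_1+b_2)\big),\\ \tilde z&:=P\big((A_3\mathcal Df_2)|_D\big),& v&:=r+q\tilde z.\end{aligned}\tag{9}$$

**Lemma 4.4.** *There is $C_1\geq1$ with the following property. If $h$ is small, $\|r\|\le1$ and $\|\tilde T-T_D\|\le h$, then*
$$\|v\|\le C,\qquad\|r-(I-q\tilde T)v\|\le C_1h.$$

*Proof.* The pair $(S_hq,T_hr)$ is admissible in Lemma 4.2. Let $z=Z(S_hq,T_hr)$. By Lemma 4.3(i), (3) and $T_h=T_hS_h$, this pair differs from $(S_hPq,T_hPr)$ by at most $Ch$ in the supremum norm.

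Now use Lemma 4.3(ii) twice, together with the bounds on $A_j,b_j$ and the Lipschitz property of $t_+$. It follows that $\mathcal Df_1$ and $\mathcal Df_2$ are within $Ch$ of the two hidden layers of $\mathcal N(S_hq,T_hr)$. Hence $\|A_3\mathcal Df_2-z\|_\infty\le Ch$. Lemma 4.3(i) then gives $\|\tilde z-z\|_{L^2(D)}\le Ch$, and so $\|v\|\le C$.

Finally, $r-(I-q\tilde T)v=q(\tilde Tv-\tilde z)$, and on $D$
$$\tilde Tv-\tilde z=(\tilde T-T_D)v+T(q(\tilde z-z))+\big(T(r+qz)-z\big)+(z-\tilde z).$$
Each term has norm at most $Ch$; for the third one this is (4). $\square$

**Step 4.** It remains to iterate (9) and to count layers. For an operator $A$, let $\operatorname{nnz}(A)$ be the number of nonzero entries of its matrix in the given bases.

**Lemma 4.5.** *Let $h$ be small, let $N'\le N$, and assume (7). Let $\tilde T=P_N\tilde TP_N$ and $\tilde E=\Pi_N\tilde EP_N$ be linear operators with*
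$$\delta:=\|T_D-\tilde T\|+\|E-\tilde E\|+\|(I-P_N)u^{\rm inc}\|_{L^2(D)}\le h.$$
*For each $J\ge1$ there is a ReQU neural operator of rank $N$, depth $4J$ and widths at most $40$, with parameters bounded by $Ch^{-5}$, such that*
$$\operatorname{err}(G)\le C\big(\delta+(C_1h)^J\big),\qquad\operatorname{size}(G)\le CJ\big(N+N'^2+\operatorname{nnz}(\tilde T)+\operatorname{nnz}(\tilde E)\big).$$

*Proof.* Put $\theta=C_1h\le1/2$ and $\beta=Q\|u^{\rm inc}\|_{L^2(D)}$. Start from $r_0=\beta^{-1}qP_Nu^{\rm inc}$ and $w^{(0)}=0$. Given $r_j$, define $\tilde z_j$ and $v_j$ by (9) with $r=r_j$, and set
$$w^{(j+1)}:=w^{(j)}+\theta^jv_j,\qquad r_{j+1}:=\theta^{-1}(q\tilde Tv_j-q\tilde z_j).$$
Then $(I-q\tilde T)v_j=r_j-\theta r_{j+1}$. By Lemma 4.4 and induction, $\|r_j\|\le1$ and $\|v_j\|\le C$ for all $j$, so $\|w^{(J)}\|\le C$. Summing over $j$ gives $(I-q\tilde T)w^{(J)}=r_0-\theta^Jr_J$. In view of (2),
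$$(I-qT)(\beta w^{(J)}-w_q)=q(P_N-I)u^{\rm inc}-\beta\theta^Jr_J+\beta q(\tilde T-T_D)w^{(J)}.$$
Proposition 2.1 yields $\|\beta w^{(J)}-w_q\|\le C(\delta+\theta^J)$. Thus $G(q):=\beta\tilde Ew^{(J)}$ satisfies the error bound.

We now check that $G$ has the form of Definition 3.1. Say that a layer *stores* a function if its real and imaginary parts are fixed linear combinations of the channels of that layer. The argument of $\sigma$ in the next layer may be any real linear combination of real and imaginary parts of:

- stored functions;
- their images under linear operators $A=P_NAP_N$;
- constants and fixed functions in the range of $P_N$.

By Section 4.1, the next layer can store a complex function of this kind with 8 neurons, a product of two of them with 16 neurons, and $\sigma_h$ of a real one with 2 neurons.

The first layer stores $q$ and $qP_Nu^{\rm inc}$, and hence $r_0$. Given a layer that stores $q,r_j,w^{(j)}$, we append four layers, with $f_1,f_2$ as in (9):

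| Layer | Stored functions | Neurons |
|---|---|---|
| 1 | $q,\ r_j,\ w^{(j)},\ f_1$ | 26 |
| 2 | $q,\ r_j,\ w^{(j)},\ f_2$ | 26 |
| 3 | $q,\ r_j,\ w^{(j)},\ q\tilde z_j$ | 40 |
| 4 | $q,\ w^{(j+1)},\ q\tilde z_j,\ q\tilde Tv_j$ | 40 |

This is possible because $\mathcal E=P\mathcal E$ and $\mathcal D=\mathcal DP$, so every nonlocal map in (9) begins and ends with $P$. By linearity, layer 3 also stores $v_j$ and $w^{(j+1)}$, and layer 4 stores $r_{j+1}$. The last block does not need its fourth layer, so the depth is $4J$. The output layer applies $\beta\tilde E$.

The coefficients that express stored functions through channels are at most $Ch^{-1}$. The nonlocal maps have $L^2$ operator norm at most $Ch^{-4}$, and the biases have norm at most $C$. So all parameters are bounded by $Ch^{-5}$. Each layer uses a bounded number of nonlocal maps. Each of them is given by the real or imaginary part of the matrix of $\tilde T$ or $\tilde E$, or has the form $PAP$. This gives the size bound. $\square$

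To prove Theorem 4.1 for small $\epsilon$, choose a mesh size $h$ with $\epsilon^{1/12}\le h<2\epsilon^{1/12}$. Then $\|(I-P_N)T_D\|\le\eta_N\le h^{12}$. Apply Lemma 4.5 with
$$N'=N,\qquad\tilde T=P_NT_DP_N,\qquad\tilde E=\Pi_NEP_N,\qquad J=12.$$
The depth is 48, the error is at most $C\epsilon$, and the parameters are at most $C\epsilon^{-5/12}$. For the remaining $\epsilon$, take $G=0$ and enlarge $C$, which is possible since $F^+$ is bounded. $\square$

### 4.4 Proof of Theorem 4.2(a)

**Step 1.** We use a basis of the type introduced in [1]. Let $\mathcal P_j$ consist of the restrictions to $D$ of real functions that are polynomials of degree at most 5 on each of the $2^{dj}$ dyadic cubes of level $j$ in $\Omega$. Its dimension $N_j$ is comparable to $2^{dj}$.

Choose an orthonormal basis of $\mathcal P_0$ starting with a constant. For $j\ge1$, the space $\mathcal P_j\ominus\mathcal P_{j-1}$ is the orthogonal sum of its subspaces supported in single cubes of level $j-1$. Choose an orthonormal basis in each of these subspaces. We call these the functions of level $j$; they are orthogonal to all polynomials of degree at most 5. Ordering by level defines $\varphi$.

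Let $Y_j$ be the orthogonal projection onto the span of the functions of level $j$. The Bramble–Hilbert lemma, applied on the full cubes, gives
$$\|(I-P_{N_j})(f|_D)\|\le C2^{-sj}\|f\|_{H^s(\Omega)}\quad(s=2,6),\qquad\|Y_j(f|_D)\|\le C2^{-6j}\|f\|_{H^6(\Omega)}.\tag{10}$$
With the symmetry of the kernel, this implies $\|T_D-P_{N_j}T_DP_{N_j}\|\le C4^{-j}$.

**Step 2.** We compress the matrix of $T_D$, in the spirit of [8].

**Lemma 4.6.** *For $\Lambda\in\mathbb N$ and $N=N_\Lambda$, there is $\tilde T=P_N\tilde TP_N$ with $\|T_D-\tilde T\|\le C4^{-\Lambda}$ and $\operatorname{nnz}(\tilde T)\le C2^{d\Lambda}$.*

*Proof.* Fix a smooth function $\chi$ supported in the unit ball, with $\chi=1$ for $|x|\le1/2$. For $0<\rho<1$, let $T^\rho$ be convolution with $k^2\Phi_\rho$, where
$$\Phi_\rho(x):=\chi(x/\rho)\big(\Phi(x)-\Phi(\rho e_1)\big).$$
The function $\Phi$ is radial, and on bounded sets $|\partial^\alpha\Phi(x)|\le C|x|^{2-d-|\alpha|}$ for $1\le|\alpha|\le6$. Therefore $\Phi-\Phi_\rho$ is smooth, is constant for $|x|\le\rho/2$, and obeys the same derivative bounds elsewhere. Its $W^{6,1}(\Omega-\Omega)$ norm is thus at most $C\rho^{-4}$. Young's inequality and (10) give, for operators on $L^2(D)$,
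$$\|Y_j(T_D-T^\rho)\|\le C2^{-6j}\rho^{-4}.\tag{11}$$

For $0\le j'\le j\le\Lambda$, put
$$a=\Lambda-j,\qquad b=j-j',\qquad\rho=2^{-j+(3a+b)/4},\qquad\tau=2^{j'}\rho=2^{3(a-b)/4}.$$
Define the block $Y_j\tilde TY_{j'}$ to be $Y_jT^\rho Y_{j'}$ if $\rho<1$, and $Y_jT_DY_{j'}$ otherwise. Define the blocks with $j<j'$ by transposition. By (11), the error in each block is at most $C4^{-\Lambda}2^{-a-b}$. Summing over $a,b\ge0$ proves the norm estimate.

We claim that each block has at most $C2^{dj}\max\{\tau,\tau^d\}$ nonzero entries. If $\rho\ge1$, this holds because the block has at most $C2^{dj}2^{dj'}$ entries in total.

Let $\rho<1$, so that $j\ge1$. Consider a row whose basis function is supported in the cube $K$ of level $j-1$. Let $\Sigma$ be the union of $\partial D$ and the faces of the cubes of level $j'$. Suppose $\operatorname{dist}(K,\Sigma)>\rho$. Then each function of level $j'$ agrees with a single polynomial of degree at most 5 on the $\rho$-neighborhood of $K$. Its convolution with $\Phi_\rho$ is again such a polynomial on $K$, so the row vanishes.

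Since $\rho\ge2^{-j}$, the remaining cubes $K$ lie within distance $C\rho$ of $\Sigma$. They account for at most $C2^{dj}\min\{1,\tau\}$ rows. Each such row has at most $C\max\{1,\tau\}^d$ nonzero entries, because an entry vanishes when the two supports are more than $\rho$ apart. This proves the claim.

Finally,
$$2^{dj}\max\{\tau,\tau^d\}\le2^{d\Lambda}2^{-da/4-3b/4},$$
and the sum over $a,b\ge0$ is at most $C2^{d\Lambda}$. $\square$

**Step 3.** For large $\Lambda$, take $N=N_\Lambda$ and $N'=N_{\lceil\Lambda/2\rceil}$, so that $N'^2\le CN$. Take $\tilde T$ from Lemma 4.6 and $\tilde E=\Pi_{N'}EP_{N'}$.

The kernel of $E$ is smooth. Hence $\|E(I-P_{N'})\|\le C2^{-3\Lambda}$ by (10), and $\|(I-\Pi_{N'})E\|\le C(N')^{-2}\le C4^{-\Lambda}$. Applying (10) also to $u^{\rm inc}$, we obtain $\delta\le C4^{-\Lambda}$.

Since $\|(I-P_{N'})T_D\|\le C2^{-\Lambda}$, condition (7) holds for a mesh size $h$ comparable to $2^{-\Lambda/12}$, and $\delta\le h$ for large $\Lambda$. Lemma 4.5 with $J=24$ gives depth 96, error at most $C4^{-\Lambda}$ and size at most $C2^{d\Lambda}$. Choosing the least admissible $\Lambda$ with $C4^{-\Lambda}\le\epsilon$ finishes the proof. $\square$

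### 4.5 Proof of Theorem 4.2(b)

Let $\operatorname{err}(G)\le\epsilon$. Call a scalar moment $\langle\varphi_n,\hat u_i^{(\ell)}\rangle$, with $n\le N$, $i\le d_\ell$ and $0\le\ell\le L$, *active* if it appears with a nonzero coefficient in Definition 3.1. The number $m$ of active moments is at most $\operatorname{size}(G)$ and at most $N\sum_{\ell=0}^L d_\ell$. It therefore suffices to prove
$$\epsilon\ge c(m+1)^{-2/d}.\tag{12}$$

Write $u=u^{\rm inc}$ and $e_{\hat x}(y)=e^{-\mathbf ik\hat x\cdot y}$. Since $u$ is analytic and nonzero, there is a closed cube $K\subset D$ with center $y_0$ such that $u(y_0)\ne0$ and
$$|(e_{\hat x}u)(y)-(e_{\hat x}u)(y_0)|\le\tfrac12|u(y_0)|,\qquad y\in K,\ \hat x\in\mathbb S^{d-1}.\tag{13}$$
Put $\gamma=\frac12\min\{1,Q\}$. Functions on $K$ are extended by zero.

**Step 1.** We find many contrasts that $G$ cannot distinguish. Put $U_\pm^{(0)}=(\pm\gamma1_K,0)$. Define $U_\pm^{(\ell+1)}$ by (5), using $U_\pm^{(\ell)}$ in the pointwise term and the average $\frac12(U_+^{(\ell)}+U_-^{(\ell)})$ in the moments. These functions are bounded, and $U_+^{(\ell)}=U_-^{(\ell)}$ outside $K$. Let $g_1,\dots,g_m$ be the functions $\varphi_n(U_+^{(\ell)}-U_-^{(\ell)})_i$ corresponding to the active moments.

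Suppose that $s:K\to\{-1,1\}$ is orthogonal to all $g_i$. We claim that the layers of $G$ at the input $\gamma s$ are
$$\hat u^{(\ell)}=\tfrac12(U_+^{(\ell)}+U_-^{(\ell)})+\tfrac s2(U_+^{(\ell)}-U_-^{(\ell)}).$$
This holds for $\ell=0$. If it holds for $\ell$, then $\hat u^{(\ell)}$ has the same active moments as the average, and it equals $U_\pm^{(\ell)}$ where $s=\pm1$. So it holds for $\ell+1$. In particular, $G(\gamma s)$ is a function $G_0$ that does not depend on $s$.

Now let $a:K\to[-1,1]$ be orthogonal to all $g_i$. By Lyapunov's convexity theorem [20], for any finite family of integrable functions there is $s:K\to\{-1,1\}$ with the same integrals against this family as $a$. Apply this to $g_1,\dots,g_m$ together with the first $l$ terms of a dense sequence in $L^1(K)$. We obtain sign functions $s_l$, orthogonal to all $g_i$, with $s_l\to a$ weak-∗.

Proposition 2.1 then gives $\|F^+(\gamma a)-G_0\|\le\epsilon$. The same holds for $-a$ and for $0$. Since $F^+(0)=0$,
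$$\|F^+(\gamma a)+F^+(-\gamma a)\|\le4\epsilon.\tag{14}$$

**Step 2.** We choose $a$. Divide $K$ into $M\ge2m$ congruent cubes $x_i+[0,t]^d$, with $c(m+1)^{-1/d}\le t\le t_0$. Here $t_0$ is a small constant fixed below. Fix a real nonzero $b\in C_c^\infty((0,1)^d)$ with $|\Delta b|\le1$. For $\alpha\in[-1,1]^M$, put
$$f(x):=t^2\sum_{i=1}^M\alpha_i\,b\Big(\frac{x-x_i}t\Big),\qquad a:=\Delta f.$$
Then $|a|\le1$. Orthogonality to the $g_i$ imposes $m$ homogeneous linear conditions on $\alpha$. An extreme point of the resulting polytope has at least $M-m\ge M/2$ coordinates equal to $\pm1$. For such an $\alpha$, (14) holds and
$$\|f\|\le Ct^2,\qquad ct\le\|\nabla f\|\le Ct.\tag{15}$$

**Step 3.** We bound the left side of (14) from below. For $v=u$ or $v=e_{\hat x}$,
$$v\Delta f=(\Delta+k^2)(vf)-2\operatorname{div}(f\nabla v)+f(\Delta v-k^2v).$$
The operator $T$ commutes with derivatives of compactly supported functions. So (1), (15) and the $H^2$ bound for $T$ give
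$$T(va)=-k^2vf+R_v,\qquad\|R_v\|_{H^1(\Omega)}\le Ct^2.\tag{16}$$
In particular $\|T(va)\|\le Ct^2$, uniformly in $\hat x$.

Let $q=\pm\gamma a$ and $u^{\rm sca}=u_q-u=(I-Tq)^{-1}T(qu)$. Then $\|u^{\rm sca}\|\le Ct^2$. Using $u_q=u+T(qu)+T(qu^{\rm sca})$ and the symmetry of the kernel, we find
$$c_d^{-1}F^+(q)(\hat x)=\int e_{\hat x}qu+\int e_{\hat x}q\,T(qu)+\int T(e_{\hat x}q)\,qu^{\rm sca}.$$
The first term is odd in $q$, and the last is $O(t^4)$. In the middle term, insert (16) and $a=\Delta f$, and integrate by parts. By (15),
$$c_d^{-1}\big(F^+(\gamma a)+F^+(-\gamma a)\big)(\hat x)=2\gamma^2k^2\int_Ke_{\hat x}u\,|\nabla f|^2+O(t^3),$$
uniformly in $\hat x$. By (13) and (15), the integral has modulus at least $ct^2$. For sufficiently small $t_0$, (14) therefore gives $\epsilon\ge ct^2$. This proves (12). $\square$

## 5 Application to the inverse scattering problem

Reconstruction methods commonly use the far-field patterns $u_q^\infty(\hat\theta,\cdot)$ of all plane waves $e^{\mathbf ik\hat\theta\cdot x}$. A single neural operator provides all of them if the incident field is given as a second input, so that $d_0=4$.

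**Corollary 5.1.** *With the bases of Theorem 4.2(a), for each $\epsilon\in(0,1)$ there is a ReQU neural operator of depth at most 96, width at most 40 and size at most $C\epsilon^{-d/2}$ such that*
$$\sup_{q\in\mathcal Q(D)}\ \sup_{\hat\theta\in\mathbb S^{d-1}}\big\|u_q^\infty(\hat\theta,\cdot)-G(q,e^{\mathbf ik\hat\theta\cdot x})\big\|_{L^2(\mathbb S^{d-1})}\le\epsilon.$$

*Proof.* In Lemma 4.5, let the first layer store $q$ and the exact product $qu^{\rm inc}$. The remaining layers and estimates depend on the incident field only through $\beta$, which equals $Q|D|^{1/2}$ for every plane wave. Now conclude as in Section 4.4. $\square$

Replacing the forward map by $G$ thus changes the data misfit in $L^2(\mathbb S^{d-1}\times\mathbb S^{d-1})$ by at most $|\mathbb S^{d-1}|^{1/2}\epsilon$, uniformly on $\mathcal Q(D)$. This holds whether or not the Born series converges.
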